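# Blind MIMO Deconvolution by Long FIR Filters: No Spurious Minima on Full-Rank Channels with Small Wiener Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—Finite-length constant modulus (CM) equalizers can have undesired local minima once the channel violates the usual zero-forcing conditions. We construct a hierarchy of modified CM criteria that removes these minima. The sources are independent, i.i.d. and of negative kurtosis. The noise is white and Gaussian, and the channel impulse response has a finite first absolute moment. We assume that the channel has full column rank at one frequency and that the Wiener errors are at most $0.01/K^2$, where $K$ is the largest ratio of source kurtoses. For small enough leakage and long enough FIR filters, every chain of local minima of the mean criteria then restores distinct sources. Each is restored with its Wiener error, up to a term cubic in the largest Wiener error and a term that vanishes as the length grows. The threshold and the cubic term do not depend on the number of sources. Square channels, common zeros and spectral nulls are allowed. Without noise, the result covers exactly those channels in this class for which a trained linear receiver can restore all sources. The required length is not made explicit.

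**Index Terms**—Blind deconvolution, constant modulus criterion, finite-length equalizers, MIMO systems, spurious minima, Wiener receivers.

## I. INTRODUCTION

### A. Problem Formulation

A blind receiver has no training sequence to supply a good starting point. One therefore wants a criterion whose local minima are all acceptable receivers.

Touzni, Fijalkow, Larimore and Treichler [1] obtained this property for multiple-input/multiple-output (MIMO) channels. They gave each filter a CM cost [2], [3] and a penalty involving only the preceding filters. Their analysis is noise-free. It also requires a finite impulse response (FIR) channel that has more sensors than sources, is column reduced, and has full column rank throughout the complex plane. Every combined channel–filter response is then achievable. Robustness to noise and to the failure of these conditions is left open in their conclusion.

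A better analysis of the same criteria cannot give global convergence in general. Their first member is the ordinary CM cost, which has undesired minima for finite-length baud-spaced equalizers even with one source and no noise [6].

We ask whether the hierarchy can be modified so that, with FIR filters, it has no undesired minima whenever a trained linear receiver performs well. We show that it can, for channels of full column rank.

### B. Data Model

There are $P$ sources and $L$ sensors, and the received signal is

$$x(t)=\sum_{d\in\mathbb Z}H_d\,s(t-d)+\xi(t).\tag{1}$$

Signals and filters are either all real, with $\nu=3$, or all complex, with $\nu=2$. We use the following assumptions.

- **A1)** $\sum_d(1+|d|)\|H_d\|<\infty$. This includes all FIR and stable rational channels.
- **A2)** The sources are mutually independent i.i.d. sequences with zero mean, unit variance and $\kappa_i:=\nu-E|s_i(t)|^4>0$. In the complex case, $E\,s_i(t)^2=0$.
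- **A3)** The noise is white, Gaussian and independent of the sources, with covariance $\sigma^2I$, $\sigma\ge0$. In the complex case it is circular.
- **A4)** $H(\omega)=\sum_dH_de^{-\mathrm i\omega d}$ has rank $P$ for at least one $\omega$.

Assumptions A1)–A3) hold throughout. We put $K=\max_i\kappa_i/\min_i\kappa_i$.

### C. Related Work

*1) Global Convergence:* Without noise, CM and kurtosis criteria have no undesired minima for doubly infinite filters [4], [5]. The same holds for the CM cost with FIR filters under zero-forcing conditions [9], [1]. Otherwise, length-dependent minima can occur [6], [7], and the usual remedy is center-tap initialization with recentering [8].

Anchored convex costs [10], [11] tolerate truncation, but their exact recovery theory concerns one bounded source without noise. Other convex formulations use a semidefinite relaxation [12], or a sparse source and an approximation of the channel [13].

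*2) Noise:* The robustness of good CM minima is studied in [14]. Conditions under which a CM minimum *exists* near a Wiener receiver, with bounds on its error, are given in [15], [16]. These results do not exclude other minima. Stationary points in noisy multiuser channels are characterized in [17], and our equation (20) is of the same type.

*3) Several Sources:* Existing methods use deflation [18], decorrelation penalties [19], [1], or cross-cumulant penalties [20]. Our penalty is related to the subtraction of rank-one terms from a cumulant tensor. Mu, Hsu and Goldfarb [21] proved that the errors of such subtractions do not accumulate. They assume global maximization at each step and a perturbation bound that shrinks with the dimension.

We take the triangular structure from [1] and tap leakage from [22]. The limiting argument follows the concentration-compactness idea of [23]. We know of no earlier result that excludes all undesired minima, for all sources, with FIR filters on this class of noisy channels.

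### D. Organization

Section II introduces the Wiener errors. Section III defines the criteria and states the results. Section IV analyzes the optimality conditions and their infinite-length form, and Section V reduces the finite-length problem to that form. Sections VI and VII give examples and the conclusion. The longer proofs are in the appendices.

## II. WIENER RECEIVERS AND CHANNEL INVERTIBILITY

Let $\mathcal X$ be the closed linear span of the entries of all $x(t)$, with inner product $\langle y,v\rangle=E[y\bar v]$. Write $y(t)$ for the time shift of $y\in\mathcal X$, and put

$$R(y,v)=\operatorname{Re}\langle y,v\rangle,\qquad R(y)=R(y,y).$$

We index symbols by $j=(i,d)\in J=\{1,\dots,P\}\times\mathbb Z$, with $s_j=s_i(-d)$ and $\kappa_j=\kappa_i$. The Wiener estimate $w_j$ is the projection of $s_j$ on $\mathcal X$. Its error is

$$\varepsilon_j=\varepsilon_i=1-R(w_j),\qquad \varepsilon=\max_i\varepsilon_i .$$

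The performance of an output $y$ for source $i$ is

$$\operatorname{MSE}_i(y)=\inf_{d,\,a}E|s_i(-d)-ay|^2\ \ge\ \varepsilon_i .$$

This index is upper semicontinuous on $\mathcal X$ and invariant under shifts and nonzero scalings.

The combined response of $y$ and its weighted version are

$$f_j(y)=\langle y,s_j\rangle=\langle y,w_j\rangle,\qquad \varphi_j(y)=\kappa_j^{1/4}f_j(y).$$

An FIR filter $g$ has output $y(t)=\sum_ng(n)^Tx(t-n)$. Functions of $y=y(0)$ will also be written as functions of $g$. The symbol $\|g\|$ always denotes the Euclidean norm of the taps. Independence and additivity of cumulants give

$$R(g)=\|f(g)\|_2^2+\sigma^2\|g\|^2,\qquad E|y|^4=\nu R(y)^2-\|\varphi(y)\|_4^4 .\tag{2}$$

**Lemma 1:** For $\sigma=0$, we have $\varepsilon=0$ if and only if $H(\omega)$ has rank $P$ almost everywhere. In that case $\varepsilon\to0$ as $\sigma\to0$.

*Proof:* The error spectrum of the noncausal Wiener filter is $I-H^*(HH^*+\sigma^2I)^\dagger H$. For $\sigma=0$ it is the projector on $\ker H(\omega)$, and it converges boundedly to this projector as $\sigma\to0$. ∎

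## III. HIERARCHICAL CRITERIA

### A. Guiding Principle

A filter can fail in three ways.

1. It can lock onto a symbol near the end of its window. We prevent this with a slowly varying penalty on the outer taps.
2. It can pass mostly noise, where the CM cost is nearly flat. A small leakage favors directions that carry signal.
3. It can repeat a source. A quartic penalty reverses the effective kurtosis of each source already restored.

### B. New Cost Function Definition

The filters have taps $g(n)$, $|n|\le N$. Define on all of $\mathbb Z$ the taper

$$\tau_n=\min\{1,\max\{0,\,3|n|/N-1\}\}.$$

Let $\tilde y$ be the output of the filter $(\tau g)(n)=\tau_ng(n)$. For an earlier output $y_l$, put

$$\chi_l=\nu R(y_l)^2-E|y_l|^4,\qquad \zeta_l(t)=\chi_l^{-3/4}\big(\nu R(y_l)-|y_l(t)|^2\big)y_l(t).$$

For a leakage $\eta>0$, the $k$th criterion is

$$\Phi_k(g)=E(|y|^2-1)^2+2E|\tilde y|^2+2\eta\|g\|^2+2\sum_{l<k}\sum_{t\in\mathbb Z}\big|E[\,y\,\overline{\zeta_l(t)}\,]\big|^4 .\tag{3}$$

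It is defined when $\chi_1,\dots,\chi_{k-1}>0$, and it uses only moments of the observations of order at most four.

**Definition 1:** A *second-order point* is a point with zero gradient and positive semidefinite Hessian. A sequence $(g_1,\dots,g_k)$ is an *admissible chain* if each $g_l$ is a second-order point of the criterion $\Phi_l$ built from its predecessors.

Every chain of local minima is admissible.

**Theorem 1:** Assume A1)–A4) and $K^2\varepsilon\le1/100$. There is $\eta_*>0$, depending only on $H$, $\sigma$ and the $\kappa_i$, with the following property. Fix $\eta_0\in(0,\eta_*]$ and $\delta\in(0,1/4)$, and let $\eta=\eta_0/N$. For all sufficiently large $N$, every admissible chain of length $k\le P$ satisfies

$$\operatorname{MSE}_{i_l}(y_l)\le\varepsilon_{i_l}+60K^4\varepsilon^3+\delta,\qquad l=1,\dots,k,\tag{4}$$

for some *distinct* sources $i_1,\dots,i_k$. Every admissible chain of length less than $P$ can be extended.

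The middle term of (4) is at most $0.006\,\varepsilon$. It is the same at every stage and for every $P$, so errors do not accumulate along the hierarchy. Lemma 1 gives the following consequence.

**Corollary 1:** Let $\sigma=0$. If $H(\omega)$ has rank $P$ almost everywhere, then Theorem 1 applies with $\delta$ on the right side of (4). Otherwise, no linear receiver, blind or trained, restores all sources with arbitrarily small error.

The first stage alone tolerates more noise, does not need A4), and has a leakage that does not depend on the channel.

**Theorem 2:** Assume A1)–A3) and $\varepsilon<2/3$, and let $\eta=N^{-3/2}$. For every $\delta>0$ and all sufficiently large $N$, each second-order point of $\Phi_1$ satisfies $\operatorname{MSE}_i(y)\le\frac32\varepsilon_i+\delta$ for some $i$.

### C. Adaptive Optimization

Write $u^{\langle3\rangle}=|u|^2u$, applied entrywise to vectors and matrices. Put $c_{l,r}=E[y\,\overline{\zeta_l(r)}]$. Up to a constant factor, the gradient of (3) with respect to tap $n$ is the mean of

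$$\Big[(|y(t)|^2-1)y(t)+\tau_n\tilde y(t)+2\sum_{l<k}\sum_rc_{l,r}^{\langle3\rangle}\zeta_l(t+r)\Big]\overline{x(t-n)}+\eta\,g(n).$$

The first stage is thus a leaky CM algorithm with one extra filter output.

**Corollary 2:** Fix $N$, $\eta$ and $\delta$ for which the conclusion of Theorem 1 holds.

1. Run the flows $\dot g_k=-\nabla\Phi_k$ one after another, from independent initial filters that have densities. Almost surely, they converge to filters satisfying (4) for all $P$ sources.
2. If the $P$ flows run simultaneously, every Lyapunov-stable equilibrium satisfies (4).
3. Restrict the lags in (3) to $|t|\le t_0$, and replace expectations by averages over $T$ consecutive samples. If $t_0$ is large enough, then almost surely, for all large $T$, every admissible chain of length at most $P$ of these criteria satisfies (4) with $2\delta$ in place of $\delta$.

*Proof:* See Appendix E.

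## IV. EXTREMA ANALYSIS

### A. Optimality Conditions

The correlation with $\zeta_l$ is a multiple of a fourth-order cross-cumulant, so Gaussian noise does not contribute to it:

$$c_{l,t}(y)=\|\varphi(y_l)\|_4^{-3}\,\big\langle\varphi(y),\varphi(y_l(t))^{\langle3\rangle}\big\rangle_{\ell^2}.\tag{5}$$

Let $c(y)$ collect these numbers for $l<k$ and $t\in\mathbb Z$. Put $\psi(u,u')=|u|^2|u'|^2+2(\operatorname{Re}\bar uu')^2$, and define for $y,v\in\mathcal X$

$$\begin{aligned}
m(y)&=\|\varphi(y)\|_4^4-2\|c(y)\|_4^4,\\
\mathcal B(y,v)&=\operatorname{Re}\langle\varphi(y)^{\langle3\rangle},\varphi(v)\rangle-2\operatorname{Re}\langle c(y)^{\langle3\rangle},c(v)\rangle,\\
\mathcal A(y,v)&=\sum_j\psi(\varphi_j(y),\varphi_j(v))-2\sum_b\psi(c_b(y),c_b(v)).
\end{aligned}$$

The first and second derivatives of $m$ in the direction $v$ are $4\mathcal B$ and $4\mathcal A$. Given a filter $g$, put $\theta=\nu R(g)-1$ and

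$$\mathcal D(v,v')=\theta R(v,v')+R(\tau v,\tau v')+\eta\operatorname{Re}\sum_nv'(n)^*v(n),\qquad \mathcal D(v)=\mathcal D(v,v).$$

**Proposition 1:** Let $g$ be a second-order point of $\Phi_k$. Then $R(g)\le1$ and $\eta\|g\|^2\le1$. For every filter $v$ supported in $[-N,N]$,

$$\mathcal D(g,v)=\mathcal B(g,v),\qquad \mathcal D(g)=m(g).\tag{6}$$

If $R(g,v)=0$, then $\mathcal A(g,v)\le\mathcal D(v)$. If $R(g)>0$, then for every such filter $v$,

$$\mathcal A(g,v)\le\mathcal D(v)+4\alpha\mathcal D(g,v)-2\alpha^2m(g),\qquad\alpha=\frac{R(g,v)}{R(g)}.\tag{7}$$

*Proof:* By (2),

$$\Phi_k=1+\nu R(g)^2-2R(g)+2R(\tau g)+2\eta\|g\|^2-m(g).$$

Its first directional derivative is $4[\mathcal D(g,v)-\mathcal B(g,v)]$, and its second is $4[\mathcal D(v)+2\nu R(g,v)^2-\mathcal A(g,v)]$. This gives (6) and the assertion for $R(g,v)=0$.

Apply that assertion to $v-\alpha g$, using

$$\mathcal A(g,v-\alpha g)=\mathcal A(g,v)-6\alpha\mathcal B(g,v)+3\alpha^2m(g).$$

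This gives (7). Finally, $\mathcal D(g)=m(g)$ reads

$$E|y|^4+2\|c\|_4^4+R(\tau g)+\eta\|g\|^2=R(g).\tag{8}$$

Both bounds follow from $E|y|^4\ge R(g)^2$. ∎

### B. Infinite-Length Solutions

**Definition 2:** An element $y\in\mathcal X$ with $f(y)\ne0$ is an *ideal solution* at stage $k$ if there is $\mu\ge0$ such that, for all $v\in\mathcal X$,

$$\mathcal B(y,v)=\mu R(y,v),\qquad \mathcal A(y,v)\le\mu\Big(R(v)+\frac{2R(y,v)^2}{R(y)}\Big).\tag{9}$$

This property is preserved when $y$, or any earlier output, is shifted or rescaled.

For a matrix $M$, let $[M]_p$ be the supremum of the $\ell^p$ norms of its rows and columns. By Schur's test, $[M]_1$ bounds the norm of $M$ on every $\ell^p$. It follows that

$$[MM']_1\le[M]_1[M']_1,\qquad [MM']_2\le\min\{[M]_1[M']_2,\ [M]_2[M']_1\}.$$

We also have $[M^{\langle3\rangle}]_1\le[M]_2^3$.

Consider outputs $u_1,\dots,u_k$ and distinct sources $i_l$, normalized by $\varphi_{(i_l,0)}(u_l)=1$. Let $\mathcal O=\{i_1,\dots,i_k\}\times\mathbb Z$. For $a=(i_l,d)\in\mathcal O$, put $u^a=u_l(-d)$ and define the $\mathcal O\times J$ matrix $Z$ by

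$$\varphi_j(u^a)=\delta_{aj}+Z_{aj},\qquad z=[Z]_2 .$$

Thus $Z_{aa}=0$. By (5), the correlations generated by this family are, after reindexing, $c=\Gamma\varphi$, where

$$\Gamma_{aj}=\Big(1+\sum_{j'}|Z_{aj'}|^4\Big)^{-3/4}\Big(\delta_{aj}+\overline{Z_{aj}^{\langle3\rangle}}\Big).$$

With $I=(\delta_{aj})$, this gives

$$[\Gamma]_1\le1+z^3,\qquad[\Gamma-I]_1\le z^3+z^4 .\tag{10}$$

**Definition 3:** The family is *regular* if $z\le1.3\sqrt{K\varepsilon}$ and each $u_l$ is an ideal solution for the penalty built from $u_1,\dots,u_{l-1}$. The empty family is regular.

If $K^2\varepsilon\le1/100$, a regular family has $z\le0.13/\sqrt K$, and hence

$$[\Gamma-I]_1<0.003/K.\tag{11}$$

The next lemma averages the curvature over the Wiener estimates of the symbols not yet restored. Given $y$, put

$$X=\|\varphi(y)\|_4,\qquad v_j=\frac{f_j}{|f_j|}\,w_j,\qquad\rho_j=\frac{|f_j|^2}{1-\varepsilon_j},\qquad S(y)=\sum_{j\notin\mathcal O}\rho_j\,\mathcal A(y,v_j).$$

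The phase in $v_j$ is taken to be 1 when $f_j=0$. Note that $R(v_j)=1-\varepsilon_j$ and $R(y,v_j)=|f_j|$.

**Lemma 2:** At stage 1, $S(y)\ge3(1-\varepsilon)X^4$ whenever $\varepsilon<1$. At any stage, if $K^2\varepsilon\le1/100$ and (11) holds, then

$$S(y)\ge3(1-\varepsilon)\Big[\frac78\,m(y)+\Big(\frac18-\frac{0.001}K\Big)X^4\Big].\tag{12}$$

*Proof:* See Appendix A.

**Proposition 2:** Let $y$ be an ideal solution at stage $k\le P$.

1. If $k=1$ and $\varepsilon<2/3$, then $\mu>0$ and $\operatorname{MSE}_i(y)\le\frac32\varepsilon_i$ for some $i$.
2. Suppose that $K^2\varepsilon\le1/100$ and that the earlier outputs form a regular family. Then $\mu>0$, and a shifted and rescaled version $u_k$ of $y$ extends that family to a regular one. Moreover, $\operatorname{MSE}_{i_k}(y)\le\varepsilon_{i_k}+60K^4\varepsilon^3$.

*Proof:* See Appendix B.

## V. STABILITY ANALYSIS

We now let $N\to\infty$ along any sequence, with $g=g_N$ a second-order point of $\Phi_k$. We consider two settings.

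- **(a)** The assumptions of Theorem 2 hold, $k=1$ and $\eta=N^{-3/2}$.
- **(b)** The assumptions of Theorem 1 hold, $k\le P$ and $\eta=\eta_0/N$. After shifts and rescalings, the earlier outputs converge in mean square to a regular family.

In setting (b), the earlier responses converge in $\ell^2$, so their cubes converge in $\ell^1$. By shift invariance, the penalty matrices satisfy $[\Gamma_N-\Gamma]_1\to0$. In particular, $\Gamma_N$ satisfies (11) for large $N$.

Below, $C$ denotes constants that depend only on $H$, $\sigma$ and the $\kappa_i$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ with everything else fixed. The quantities $f,c,m,X,S$ are evaluated at $g$. We put $\theta_\pm=\max(\pm\theta,0)$ and

$$Y=X^4+\eta .$$

In both settings $Y$ is bounded and $N^2\eta\to\infty$.

### A. An Energy Inequality

**Lemma 3:** There is $\lambda>0$, depending only on $H$, such that

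$$\theta_-\le\frac{\eta}{\sigma^2+\lambda}+o(Y)\tag{13}$$

and

$$\sum_{j=(i,d)}(\theta_++\tau_d^2)|f_j|^2+\frac{\lambda\,\eta\|g\|^2}{\sigma^2+\lambda}\le m+\frac{\eta\|f\|_2^2}\lambda+o(Y).\tag{14}$$

*Proof:* See Appendix C.

In particular, $\theta_-\to0$, and $R(g)=(1+\theta)/\nu\ge1/4$ for large $N$.

### B. Instability of Edge and Diffuse Extrema

Call $j=(i,d)$ *inner* if $|d|\le2N/3$, and *outer* otherwise.

**Lemma 4:** There is $\eta_*>0$, depending only on $H$, $\sigma$ and the $\kappa_i$, such that in setting (a), and in setting (b) with $\eta_0\le\eta_*$,

$$\liminf_{N\to\infty}\ \max_{j\text{ inner}}|f_j|>0 .$$

*Proof:* See Appendix D.

The lemma excludes filters confined to the edge, filters that spread their response over many symbols, and filters that pass only noise.

### C. Convergence of the Remaining Extrema

**Proposition 3:** Under the conditions of Lemma 4, a subsequence of suitably shifted outputs converges in mean square to an ideal solution.

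*Proof:* Pass to a subsequence on which $|f_{(i,d_N)}|$ is bounded away from zero, with $i$ fixed and $|d_N|\le2N/3$. Let $y_N$ be the output of $g_N$. We may also assume that

$$y_N(d_N)\rightharpoonup y,\qquad\theta+\tau_{d_N}^2\to\mu,\qquad R(g)\to\bar R,\qquad m(g)\to\bar m .$$

Then $f_{(i,0)}(y)\ne0$, $\mu\ge0$ and $\bar R\ge1/4$.

Fix an FIR filter $v$ and put $v^N(n)=v(n-d_N)$. This filter is supported in $[-N,N]$ for large $N$, and $R(g,v^N)\to R(y,v)$.

The taper is $3/N$-Lipschitz. By A1), its commutator with the covariance operator of $x$ therefore has norm $O(1/N)$. Hence

$$R(\tau g,\tau v^N)=R(g,\tau^2v^N)+O(\|g\|/N).$$

Since $\eta\|g\|^2\le1$, both $\|g\|/N$ and $\eta\|g\|$ tend to zero. Also, $\tau_n-\tau_{d_N}\to0$ on the support of $v^N$. Therefore

$$\mathcal D(g,v^N)\to\mu R(y,v),\qquad\mathcal D(v^N)\to\mu R(v).$$

The shifted sequences $\varphi(g)$ and $c(g)$ are bounded in $\ell^2$ and converge coordinatewise. The shifted sequences $\varphi(v^N)$ and $c(v^N)$ converge in $\ell^2$. It follows that $\mathcal B(g,v^N)\to\mathcal B(y,v)$ and $\mathcal A(g,v^N)\to\mathcal A(y,v)$. FIR outputs are dense in $\mathcal X$, so (6) gives the equality in (9).

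Next, $\mathcal D(g-v^N)\ge-\theta_-R(g-v^N)$ gives $\bar m\ge2\mu R(y,v)-\mu R(v)$. Letting the output of $v$ tend to $y$, we get $\bar m\ge\mu R(y)$. The limit of (7) thus yields, for all $v\in\mathcal X$,

$$\mathcal A(y,v)\le\mu\big[R(v)+4\alpha R(y,v)-2\alpha^2R(y)\big],\qquad\alpha=R(y,v)/\bar R.\tag{15}$$

Maximizing the bracket over real $\alpha$ gives the inequality in (9). So $y$ is an ideal solution, and $\mu>0$ by Proposition 2.

Finally, take $v=y$ in (15). Since $\mathcal A(y,y)=3\mathcal B(y,y)=3\mu R(y)$, we obtain $3\le1+4\alpha-2\alpha^2$. This forces $\alpha=1$, that is, $R(y)=\bar R$. The weak convergence is therefore strong. ∎

### D. Proof of Theorems 1 and 2

Suppose that (4) fails for admissible chains of some fixed length $k\le P$ along a sequence $N\to\infty$. Apply Proposition 3 and part 2 of Proposition 2 at stages $1,\dots,k$ in turn, passing to a subsequence each time.

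After shifts and rescalings, the outputs converge to a regular family. Its members belong to distinct sources and have errors at most $\varepsilon_{i_l}+60K^4\varepsilon^3$. By upper semicontinuity, (4) holds for large $N$ on the subsequence. This is a contradiction.

The right side of (4) is less than 1, so $f(y_l)\ne0$ and $\chi_l>0$. The next criterion is therefore defined. It is a polynomial bounded below by $2\eta\|g\|^2$, so it has a minimum, which extends the chain.

Theorem 2 follows in the same way from Proposition 3 and part 1 of Proposition 2. ∎

## VI. EXAMPLES

None of the following channels satisfies the assumptions of [1].

*Example I:* Consider a noise-free scalar autoregressive channel. This family supplied the undesired CM minima of [6]. Here $\varepsilon=0$. By Theorem 2, the worst error over all local minima of $\Phi_1$ tends to zero as $N\to\infty$.

*Example II:* The scalar channel $H(\omega)=1+e^{-\mathrm i\omega}$ has a spectral null and no stable inverse. Its Wiener error is $\sigma/\sqrt{4+\sigma^2}$. Theorem 2 applies for $0\le\sigma^2<16/5$.

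*Example III:* Let $H(\omega)$ be a unitary $P\times P$ matrix satisfying A1), as in lossless polarization or mode multiplexing, and let the sources share one constellation. Then $K=1$ and $\varepsilon_i=\sigma^2/(1+\sigma^2)$. Theorem 1 applies at every signal-to-noise ratio of at least 20 dB, whatever $P$ is. All sources are restored with error at most $1.006\,\varepsilon+\delta$.

## VII. CONCLUSION

A taper, a small leakage and a triangular quartic penalty give CM criteria with no undesired minima for long FIR filters. The algebraic invertibility conditions of [1] are replaced by full rank at one frequency and a bound on the Wiener errors. The last source is restored with the same guarantee as the first.

The proof uses compactness and gives no explicit filter length. In Theorem 1, the largest permitted leakage depends on the channel, and we do not claim that $1/100$ is the best threshold. The convergence statements concern mean gradient flows and the minima of sample criteria. The sample-by-sample recursion is not analyzed.

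## APPENDIX A: PROOF OF LEMMA 2

The Gram matrix $W_{j'j}=\langle w_j,w_{j'}\rangle$ satisfies $0\le W\le I$, because the $w_j$ are projections of orthonormal variables. Hence $\sum_{j'}|W_{j'j}|^2\le W_{jj}=1-\varepsilon_j$. If $W^\circ$ is the off-diagonal part of $W$, then

$$[W]_2\le1,\qquad[W^\circ]_2\le\sqrt\varepsilon .\tag{16}$$

In the first sum of $\mathcal A(y,v_j)$, keep only the term of index $j$. Its two arguments have the same phase. In the second sum, use $\psi(u,u')\le3|u|^2|u'|^2$. With $T_{aj}=\kappa_j^{-1/4}c_a(w_j)$ for $a\in\mathcal O$ and $j\notin\mathcal O$, this gives

$$S\ge3(1-\varepsilon)\sum_{j\notin\mathcal O}|\varphi_j|^4-\frac6{1-\varepsilon}\sum_{a,j}|c_a|^2|T_{aj}|^2|\varphi_j|^2 .\tag{17}$$

At stage 1 the set $\mathcal O$ is empty, and the first assertion follows.

In general, $T$ is a submatrix of the product of $\Gamma$ with the matrix $\big((\kappa_{j'}/\kappa_j)^{1/4}W_{j'j}\big)$. Write $\Gamma=I+(\Gamma-I)$. The term $I$ contributes only off-diagonal entries of $W$. So (11) and (16) give

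$$[T]_2\le K^{1/4}\big(\sqrt\varepsilon+0.003/K\big),\qquad[T]_2^2\le0.011/K .$$

By Schur's test, the double sum in (17) is at most $(0.011/K)\|c\|_4^2X^2$. Moreover,

$$\frac{2}{(1-\varepsilon)^2}\,\frac{0.011}{K}\,\|c\|_4^2X^2\le\frac14\|c\|_4^4+\frac{0.0006}KX^4 .$$

By (11), the restriction of $\varphi$ to $\mathcal O$ has $\ell^4$ norm at most $\|c\|_4+0.003X/K$. Convexity gives $(u+u')^4\le(8/7)^3u^4+8^3u'^4$, so

$$\sum_{j\in\mathcal O}|\varphi_j|^4\le\frac32\|c\|_4^4+\frac{0.0001}KX^4 .$$

Substituting in (17), we obtain

$$\frac S{3(1-\varepsilon)}\ge\Big(1-\frac{0.001}K\Big)X^4-\frac74\|c\|_4^4 .$$

Since $m=X^4-2\|c\|_4^4$, this is (12). ∎

## APPENDIX B: PROOF OF PROPOSITION 2

Normalize $R(y)=1$. Then $\mu=m(y)$ and $\|f\|_2\le1$.

### A. Part 1

Here $\mu=X^4>0$. Choose $j$ maximizing $\kappa_j|f_j|^2$, and put $p=|f_j|^2\le1-\varepsilon_j$. Then $\mu\le\kappa_jp$.

Take $v=v_j-\frac23|f_j|\,y$ and $r=1-\varepsilon_j-\frac23p>0$. Direct calculation gives

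$$f_j(v)=r\,f_j/|f_j|,\qquad R(v)+2R(y,v)^2=r .$$

So (9) implies $3\kappa_jp\,r^2\le\mu r\le\kappa_jp\,r$. Thus $r\le1/3$, which says that $1-p\le\frac32\varepsilon_j$. The error of $y$ for the source of $j$ is at most $1-p$.

### B. Part 2: Selection of a New Source

If $\mu=0$, then (9) gives $S\le0$, whereas (12) gives $S>0$. Hence $m=\mu>0$.

Let $p=\max_{j\notin\mathcal O}|f_j|^2$. Apply (9) to each $v_j$, and use (12) with $X^4\ge m$:

$$3(1-\varepsilon)\Big(1-\frac{0.001}K\Big)m\le S\le\Big(1+\frac{2p}{1-\varepsilon}\Big)m .$$

It follows that $p\ge1-2.5\varepsilon-0.0015/K$, and therefore

$$(1-p)/p\le0.028/K .\tag{18}$$

The maximizing index belongs to a new source $i_k$. Shift and rescale $y$ to obtain $u_k$ with $\varphi_{(i_k,0)}(u_k)=1$.

### C. Part 2: Errors Do Not Accumulate

From now on, $\mathcal O$, $Z$, $z$ and $\Gamma$ refer to the enlarged family $u_1,\dots,u_k$. Put $\Lambda=\sqrt K$.

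By (18), each new row of $Z$ has squared norm at most $0.028/\Lambda$. The new rows are shifts of one another, so they add at most this amount to the squared norm of any column. Thus

$$z^2\le0.0169/K+0.028/\Lambda\le0.05/\Lambda .\tag{19}$$

We improve (19) by using the stationarity equations of all stages together. Let $V_{ab}=c_b(u^a)$ when $b$ belongs to an earlier stage than $a$, and $V_{ab}=0$ otherwise. In the first case, $V_{ab}=\Gamma_{ba}+(Z\Gamma^T)_{ab}$ with $a\ne b$. By (10) and (19),

$$[V]_2\le z^3+z(1+z^3)\le1.062\,z .$$

The equality in (9), written for $u^a$, is

$$\mu_au^a=\sum_j(\delta_{aj}+Q_{aj})\,\kappa_j^{1/4}w_j,\qquad Q=Z^{\langle3\rangle}-2V^{\langle3\rangle}\bar\Gamma .\tag{20}$$

Here

$$[Q]_1\le z^3+2(1.062z)^3(1+z^3)\le3.5\,z^3 .$$

Let $G_{j'j}=(\kappa_{j'}\kappa_j)^{1/4}\langle w_{j'},w_j\rangle/\min_i\sqrt{\kappa_i}$. By (16), we have $[G]_2\le\Lambda$ and $[G^\circ]_2\le\Lambda\sqrt\varepsilon$. Also $G_{aa}\ge0.99$. Applying $\varphi_j$ and $\varphi_a$ to (20) gives

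$$Z_{aj}=\frac{G_{aj}+(QG)_{aj}}{G_{aa}+(QG)_{aa}},\qquad j\ne a .$$

By (19), $[QG]_2\le3.5\Lambda z^3\le0.175z\le0.04$. Hence

$$0.95\,z\le\Lambda\sqrt\varepsilon+0.175\,z .$$

This gives $z\le1.3\sqrt{K\varepsilon}$, so the enlarged family is regular.

Finally, (20) shows that $u^a$ is proportional to $w_a+r_a$, where $r_a\in\mathcal X$ and

$$R(r_a)\le\Lambda[Q]_1^2\le\Lambda\,(3.5\cdot1.3^3)^2(K\varepsilon)^3\le60K^4\varepsilon^3 .$$

Since $s_a-w_a$ is orthogonal to $\mathcal X$, we have $E|s_a-w_a-r_a|^2=\varepsilon_a+R(r_a)$. This is the stated bound. ∎

## APPENDIX C: PROOF OF LEMMA 3

### A. Proof of (13)

Choose $\omega_0$ at which $H$ has maximal rank. This rank is at least $k$: by A4) in setting (b), and because $\varepsilon<1$ in setting (a). Let $2\lambda$ be the square of the smallest nonzero singular value of $H(\omega_0)$.

The map $v\mapsto c(v)$ is a convolution with $k-1$ outputs. Its kernel converges in $\ell^1$ to a kernel $F$. By counting dimensions, there is a unit vector $u\in\mathbb C^L$ with

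$$F(\omega_0)u=0,\qquad\|H(\omega_0)^Tu\|^2\ge2\lambda .$$

Fix a two-dimensional complex space of smooth functions supported in $(-1/3,1/3)$. For $\beta$ of unit $L^2$ norm in this space, put

$$v(n)=N^{-1/2}\beta(n/N)\,e^{\mathrm i\omega_0n}u .$$

For each $N$, choose $\beta$ so that the outputs of $v$ and $g$ are uncorrelated. This is one complex linear condition. We have $\tau v=0$ and $\|v\|\to1$.

For any summable kernel $M$, dominated convergence gives $\|M*v-M(\omega_0)v\|_2\to0$, uniformly in $\beta$. Consequently, $R(v)\ge(\sigma^2+\lambda)\|v\|^2$ for large $N$, and $\|c(v)\|_2\to0$. Since $\|c(v)\|_\infty=O(N^{-1/2})$, we also have $\|c(v)\|_4^2=o(N^{-1/2})$.

Apply Proposition 1 to $v$. In the real case, apply it to the real and imaginary parts of $v$ and add. In either case,

$$\theta R(v)+\eta\|v\|^2\ge-12\,\|c(g)\|_4^2\,\|c(v)\|_4^2 .$$

The right side is zero in setting (a). In setting (b), $\|c(g)\|_4\le2X$, so it is $o(X^2N^{-1/2})$. This is $o(Y)$, because $1/N=\eta/\eta_0$. Dividing by $R(v)$ proves (13).

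### B. Proof of (14)

By (2) and (6),

$$m=\theta_+R(g)+R(\tau g)+\eta\|g\|^2-\theta_-\|f\|_2^2-\theta_-\sigma^2\|g\|^2 .$$

Insert (13) and use $R(g)\le1$:

$$\theta_+R(g)+R(\tau g)+\frac{\lambda\,\eta\|g\|^2}{\sigma^2+\lambda}\le m+\frac{\eta\|f\|_2^2}{\lambda}+o(Y).\tag{21}$$

The right side is at most $O(Y)$. Hence $R(\tau g)=O(Y)$ and $\|g\|^2/N^2=O\big(Y/(N^2\eta)\big)=o(Y)$.

Let $(\tau f)_{(i,d)}=\tau_df_{(i,d)}$. By Young's inequality,

$$\|\tau f-f(\tau g)\|_2\le\frac3N\Big(\sum_d|d|\,\|H_d\|\Big)\|g\|=o(\sqrt Y).$$

Thus $\|\tau f\|_2^2\le R(\tau g)+o(Y)$. Together with $\|f\|_2^2\le R(g)$, this turns (21) into (14). ∎

## APPENDIX D: PROOF OF LEMMA 4

Let $h\in(0,1)$ be a small constant, fixed at the end in terms of $H$, $\sigma$ and the $\kappa_i$. For each source $i$, choose an FIR filter whose output is within $L^2$ distance $h$ of $w_{(i,0)}$. Let $M_h$ bound the squared tap norms of these filters, and choose $\eta_*$ so that

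$$(1+M_h)\sqrt{\eta_*}\le h .$$

In both settings, $N\eta\le\eta_*$ for large $N$. Suppose that $\max_{j\text{ inner}}|f_j|\to0$ along a subsequence.

*Step 1: The outer response vanishes.* Let $U=\sum_{j\text{ outer}}|f_j|^2$. Since $\kappa_i\le\nu-1$, we have

$$m\le X^4\le(\nu-1)U^2+o(1).$$

On outer indices, $\theta_++\tau_d^2\ge\theta+1=\nu R(g)\ge\nu U$. So (14) gives $\nu U^2\le(\nu-1)U^2+o(1)$.

Hence $U\to0$, $X\to0$ and $Y\to0$. Using (14) again, we get $U=O(Y)$.

*Step 2: The leakage is dominated by the kurtosis.* There are at most $CN$ inner indices, so $\|f\|_2^2\le U+C\sqrt N X^2$. Therefore

$$\eta\|f\|_2^2\le C\sqrt{N\eta}\,\sqrt\eta\,X^2+o(Y)\le C\sqrt{\eta_*}\,Y+o(Y).$$

By (2) and (14),

$$\eta/4\le\eta\|f\|_2^2+\sigma^2\eta\|g\|^2\le CX^4+C\sqrt{\eta_*}\,Y+o(Y).$$

For small $h$, the last two terms can be absorbed. Thus $Y\le CX^4$, and in particular $X>0$. For large $N$ we obtain

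$$(1+M_h)\,\eta\|f\|_2^2\le ChX^4,\qquad m\ge-ChX^4 .\tag{22}$$

The second inequality holds because the left side of (14) is nonnegative.

*Step 3: Finite test filters.* For inner $j=(i,d)\notin\mathcal O$, translate the filter chosen for source $i$ by $d$ and multiply it by the phase used in $v_j$. Call the result $v_j'$. For large $N$ it is supported in $[-N,N]$, and its output is within $h$ of $v_j$. Write $\sum'$ for sums over these indices. We claim that, for large $N$,

$$S\le\sum\nolimits'\rho_j\,\mathcal A(g,v_j')+ChX^4 .\tag{23}$$

We have $|\mathcal A(g,v_j)|\le CX^2$ and $\rho_j\le3|f_j|^2$. The outer indices therefore contribute at most $CUX^2=o(X^4)$ to $S$. For the inner indices, use

$$|\psi(u,u')-\psi(u,u'')|\le3|u|^2\,|u'-u''|\,(|u'|+|u''|).$$

The kernel

$$\Delta_{j'j}=|\varphi_{j'}(v_j)-\varphi_{j'}(v_j')|\,\big(|\varphi_{j'}(v_j)|+|\varphi_{j'}(v_j')|\big)$$

has column sums at most $Ch$, by the Cauchy–Schwarz inequality. It depends on the two delays only through their difference, so its row sums are also at most $Ch$. Schur's test gives

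$$\sum_{j',j}|\varphi_{j'}|^2\Delta_{j'j}\,\rho_j\le ChX^4 .$$

The terms involving $c$ are bounded in the same way, since $[\Gamma_N]_1\le2$. This proves (23).

*Step 4: Averaging the Hessian inequality.* Let $\mathcal D^\sharp$ be the form $\mathcal D$ with $|\theta|$ in place of $\theta$. Then

$$\mathcal D(v)\le\mathcal D^\sharp(v),\qquad|\mathcal D(g,v)|^2\le\mathcal D^\sharp(g)\,\mathcal D^\sharp(v).$$

By (13) and Step 2, $\mathcal D^\sharp(g)=m+2\theta_-R(g)\le CX^4$.

Uniformly in $j=(i,d)$, we have

$$R(v_j')\le(1+Ch)(1-\varepsilon_j),\qquad R(\tau v_j')^{1/2}\le\tau_dR(v_j')^{1/2}+O(1/N).$$

After squaring and summing with weights $\rho_j$, the $O(1/N)$ term contributes $O(\sqrt Y/N+N^{-2})=o(Y)$, by (14). Hence

$$\sum\nolimits'\rho_j\mathcal D^\sharp(v_j')\le(1+Ch)\sum_j(|\theta|+\tau_d^2)|f_j|^2+3M_h\eta\|f\|_2^2+o(Y).$$

By (13), (14) and (22), for large $N$,

$$\sum\nolimits'\rho_j\mathcal D^\sharp(v_j')\le m+ChX^4 .\tag{24}$$

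The coefficients $\alpha_j=R(g,v_j')/R(g)$ satisfy $|\alpha_j|\le4(|f_j|+h)\le5h$ for large $N$. Also $|m|\le CX^4$ and $\sum\rho_j\le3$. The Cauchy–Schwarz inequality and (24) then give

$$\sum\nolimits'\rho_j\big|4\alpha_j\mathcal D(g,v_j')-2\alpha_j^2m\big|\le ChX^4 .$$

Sum (7) over the filters $v_j'$ with weights $\rho_j$, and use (23) and (24). We obtain

$$S-m\le ChX^4 .\tag{25}$$

*Step 5: Contradiction.* In setting (a), $m=X^4$, and Lemma 2 gives $S-m\ge(2-3\varepsilon)X^4$. In setting (b), (12) and (22) give

$$S-m\ge\Big(\frac{21}8(1-\varepsilon)-1\Big)m+0.36X^4\ge(0.36-Ch)X^4 .$$

The constants $C$ do not depend on $h$, on $\eta_0$, or on the earlier outputs. For small enough $h$, either bound contradicts (25). ∎

## APPENDIX E: PROOF OF COROLLARY 2

*Part 1:* Each $\Phi_k$ is a coercive polynomial, so its gradient trajectories are bounded. A bounded gradient trajectory of a real analytic function converges to a critical point [24].

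We also use the following result [25]. For a $C^1$ map with everywhere invertible differential, the initial points whose iterates converge to a fixed point with an eigenvalue of modulus greater than 1 form a null set. Applied to the time-one map of the flow, it shows that the limit is almost surely a second-order point. Induction on $k$ and Theorem 1 finish the proof.

*Part 2:* The Jacobian of the simultaneous flow is block triangular, with diagonal blocks $-\nabla^2\Phi_k$. At a stable equilibrium none of these blocks has a positive eigenvalue. The equilibrium is therefore an admissible chain.

*Part 3:* Identity (8) also holds for the truncated and empirical criteria, with the corresponding moments. All their critical points thus lie in the fixed ball $\eta\|g\|^2\le1$.

Consider a convergent sequence of admissible chains for truncated mean criteria, with $t_0\to\infty$. By induction on the stage, the limit is admissible for (3). Indeed, Theorem 1 gives $\chi_l>0$ at the earlier stages of the limit. The coefficients of the next polynomial therefore converge, and the second-order conditions pass to the limit. By compactness and upper semicontinuity, (4) holds with $3\delta/2$ once $t_0$ is large.

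Fix such a $t_0$. The criteria now involve finitely many moments of the ergodic process $x$, and the sample moments converge almost surely. The same argument, with $T\to\infty$, gives (4) with $2\delta$. ∎
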